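\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,bm}

\newcommand{\s}{\bm{\varSigma}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\el}{\bm{l}}
\newcommand{\hh}{\bm{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}

\title{Stein's linear shrinkage estimator dominates the sample eigenvalues
under Kullback--Leibler loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the ordered eigenvalues of the covariance matrix of a
$p$-variate normal distribution with known mean from $n\ge p\ge2$ observations,
under Kullback--Leibler loss. Let $l_1>\dots>l_p$ be the eigenvalues of the
product-sum matrix. We prove 1) a finite-sample lower bound for the partial sums of
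their biases, which tends to the known curvature formula as $n\to\infty$ and remains
valid at multiple eigenvalues; 2) that Stein's estimator $l_i/(n+p+1-2i)$ has smaller
risk than $l_i/n$ at every covariance matrix, by at least $p^4/(500n^3)$, and that
any fixed amplification of its shrinkage loses this property for large $n$; 3) that
for $n\ge9p^2$ no estimator, even one using the sample eigenvectors, guarantees a
larger risk reduction than $l_i/(n-i+1)$.
\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62H12; Secondary 62C15, 60B20\\
\textit{Key words and phrases:} Wishart distribution, bias, embedding curvature,
dominance, Stein's estimator, comparison principle.

\section{Introduction}
Let $\bm S$ be the product-sum matrix of $n$ independent samples from the
$p$-variate distribution $N(\bm0,\s)$, so that $\bm S\sim W_p(n,\s)$. Throughout,
$n\ge p$ and $\s$ is positive definite. Write
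\[
\lam=(\lambda_1,\dots,\lambda_p),\quad \lambda_1\ge\dots\ge\lambda_p>0,
\qquad \el=(l_1,\dots,l_p),\quad l_1>\dots>l_p
\]
for the eigenvalues of $\s$ and of $\bm S$, and $\hh=(\bm h_1,\dots,\bm h_p)$ for the
eigenvectors of $\bm S$. An estimator $\hat\lam$ of $\lam$ is evaluated by the
Kullback--Leibler risk
\begin{equation}\label{risk}
R(\hat\lam,\s)=E\sum_{i=1}^p g(\hat\lambda_i/\lambda_i),\qquad g(u)=u-1-\log u .
\end{equation}

The maximum likelihood estimator $\bar\el=\el/n$ is more dispersed than $\lam$: its
expectation majorizes $\lam$ (see Cacoullos and Olkin \cite{CO}). The classical
remedy is Stein's estimator
\begin{equation}\label{stein}
\phi_i=\frac{l_i}{n+p+1-2i},\qquad i=1,\dots,p .
\end{equation}
It is known that $\hh\diag(\bm\phi)\hh^t$ dominates $\bm S/n$ as an estimator
\emph{of the matrix} $\s$ under Stein's loss (Dey and Srinivasan \cite{DS}). This
does not show that $\bm\phi$ is a better estimator \emph{of the eigenvalues}. The
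matrix result rests on the Stein--Haff identity, which evaluates expectations
involving $\bm h_i^t\s^{-1}\bm h_i$. The risk \eqref{risk} contains $1/\lambda_i$
instead, and the identity does not apply.

There are few exact results on the direct estimation of $\lam$. Dey \cite{Dey} and Jin
\cite{Jin} obtained improved estimators under squared error loss, which is not scale
invariant. Sheena and Takemura \cite{ST} constructed an admissible estimator under a
scale-invariant squared error loss. The high-dimensional estimators of El Karoui
\cite{EK}, Ledoit and Wolf \cite{LW} and Kong and Valiant \cite{KV} come with
consistency theorems or error bounds, which do not give dominance at every $\s$.
Closest to our subject is Sheena \cite{Sheena}, who identified the asymptotic bias of
$\bar\el$ with an embedding curvature and compared $\bar\el$, $\bm\phi$ and a new
geometric estimator under \eqref{risk}. In that simulation, for $p=2$ and $n=10$,
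$\bm\phi$ improves on $\bar\el$ throughout, while the geometric estimator does not
appear to. We know of no proof of the dominance of $\bm\phi$ for general $n$ and $p$.

In this paper we prove it for all $n\ge p\ge2$. There are two obstacles. First, the
curvature diverges at multiple eigenvalues, so the asymptotic expansions are not
uniform in $\s$. Second, when the population eigenvalues are far apart, the risks of
$\bar\el$ and $\bm\phi$ agree in the terms of order $n^{-1}$ and $n^{-2}$. The
comparison is decided at order $n^{-3}$, which leaves little room for approximation.
Our main tool is a finite-sample inequality between the bias and a regularized form
of the curvature.

Section \ref{sec:bias} states this inequality. Section \ref{sec:est} gives the
dominance theorem and studies the largest risk reduction that an estimator can
guarantee. Section \ref{sec:rem} describes the limits of the results. The proofs are
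in the Appendix.

\section{Bias and Embedding Curvature}\label{sec:bias}
Suppose for the moment that $p$ is fixed and the $\lambda_i$ are distinct. The
expansion of Lawley \cite{Lawley} gives
\begin{equation}\label{lawley}
\sum_{i\le k}\bigl(E[l_i]-n\lambda_i\bigr)\longrightarrow
\sum_{i\le k<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}\qquad(n\to\infty).
\end{equation}
In \cite{Sheena} this bias is derived from the trace of the $m$-embedding curvature
of the submanifold of matrices with eigenvalues $\lam$. We show that a modification
of the denominators turns \eqref{lawley} into an inequality valid for every $n$ and
$\s$. For $1\le i<j\le p$, put
\begin{equation}\label{delta}
\delta_{ij}=
\begin{cases}
\dfrac{2\sqrt{n(j-i)}+(j-i)}{n-\sqrt{n(j-1)}},&\text{if } j<n-\sqrt n,\\[3mm]
\infty,&\text{otherwise,}
\end{cases}
\qquad \alpha_{ij}=\frac1{1+\delta_{ij}}\in[0,1).
\end{equation}

\begin{theo}\label{th:bias}
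For every $n\ge p$, every positive definite $\s$ and $1\le k<p$,
\begin{equation}\label{biasineq}
\sum_{i\le k}\bigl(E[l_i]-n\lambda_i\bigr)\ \ge\
\sum_{i\le k<j}\frac{\lambda_i\lambda_j}{\lambda_i-\alpha_{ij}\lambda_j}.
\end{equation}
\end{theo}

For fixed $p$ we have $\alpha_{ij}\to1$, so the inequality is asymptotically an
equality at every simple spectrum. When $p$ is small compared with $n$, it adds about
$2\sqrt{(j-i)/n}$ to the relative gap between $\lambda_i$ and $\lambda_j$. This is
the scale on which $j-i+1$ tied eigenvalues are spread in the sample. For example, if
$\s=\bm I_p$, $k=1$ and $2\le p\le n/4$, the right side has order $\sqrt{np}$, which
is the true order of the left side (see \cite{DaSz}).

The risk \eqref{risk} involves the relative expectations. We use the notation
\[
e_i=E[l_i]/\lambda_i,\qquad n_i=n-i+1,\qquad (a)_+=\max(a,0).
\]
Theorem \ref{th:bias} gives the following bound, whose right side is free of $\s$.

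\begin{coro}\label{co:weight}
If $0\le v_1\le\dots\le v_p$, then
\begin{equation}\label{weight}
\sum_i v_ie_i\le\sum_i v_in_i+\sum_{i<j}\Bigl(v_i-\frac{v_j-v_i}{\delta_{ij}}\Bigr)_+ .
\end{equation}
In particular, each term of the last sum is at most $v_i$.
\end{coro}

\section{Estimation of $\lam$ under Kullback--Leibler Loss}\label{sec:est}
Denote the risk reduction achieved by $\hat\lam$ by
\[
\Delta(\hat\lam,\s)=R(\bar\el,\s)-R(\hat\lam,\s).
\]
If $\hat\lambda_i=c_il_i$ with positive constants $c_i$, then
\begin{equation}\label{gain}
\Delta(\hat\lam,\s)=\sum_i\Bigl\{\Bigl(\frac1n-c_i\Bigr)e_i+\log(nc_i)\Bigr\}.
\end{equation}

\subsection{Infinitely dispersed eigenvalues}
Takemura and Sheena \cite{TS} showed that $l_i/\lambda_i$ is asymptotically
distributed as $\chi^2_{n_i}$ when the population eigenvalues move far apart. We need
the version of their result for expectations.

\begin{prop}\label{pr:disp}
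Fix $n\ge p$. If $\lambda_{i+1}/\lambda_i\to0$ for all $i<p$, then $e_i\to n_i$ for
all $i$. Consequently \eqref{gain} tends to $\sum_i\{g(n_i/n)-g(c_in_i)\}$.
\end{prop}

For Stein's estimator and fixed $p$, this limit equals
\[
\frac{(p-1)^2p(p+1)}{6n^3}+O(n^{-4}).
\]

\subsection{Dominance of Stein's estimator}
Our main result says that a reduction of this order is achieved at every $\s$.

\begin{theo}\label{th:stein}
For every $n\ge p\ge2$ and every positive definite $\s$,
\[
R(\bm\phi,\s)\le R(\bar\el,\s)-\frac{p^4}{500\,n^3}.
\]
\end{theo}

No condition is imposed on the gaps between the eigenvalues or on the condition
number of $\s$. The constant $500$ has not been optimized.

\begin{coro}\label{co:sharp}
Let $p\ge2$.
\begin{enumerate}
\item For every $n\ge p$ and every $\s$,
$R(\bm\phi,\s)\le\bigl(1-p^2/(1500n^2)\bigr)R(\bar\el,\s)$.
\item If $0<\tau\le1$, then $(1-\tau)\bar\el+\tau\bm\phi$ dominates $\bar\el$ for
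every $n\ge p$. For each fixed $\tau>1$, it fails to dominate $\bar\el$ for all
sufficiently large $n$.
\end{enumerate}
\end{coro}

Thus, when $p$ is proportional to $n$, Stein's estimator removes a fixed fraction of
the risk uniformly in $\s$. Moreover, Stein's weights are exactly the strongest
shrinkage in their direction that is safe for all sample sizes.

\subsection{The largest guaranteed improvement}
We next ask how large $\inf_{\s}\Delta(\hat\lam,\s)$ can be. Here $\hat\lam$ is any
measurable function of $\bm S$ with positive components, so it may depend on $\hh$.
Proposition \ref{pr:disp} suggests the estimator $\bm\psi$ and the value $G$ given by
\[
\psi_i=\frac{l_i}{n_i},\qquad
G=\sum_i g(n_i/n)\ \ge\ \frac{p(p-1)(2p-1)}{12n^2}.
\]

\begin{theo}\label{th:maximin}
Let $n\ge p\ge2$.
\begin{enumerate}
\item Every estimator satisfies $\inf_{\s}\Delta(\hat\lam,\s)\le G$.
\item We always have $\inf_{\s}\Delta(\bm\psi,\s)>0$. If $p<n-\sqrt n$, then
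\[
\inf_{\s}\Delta(\bm\psi,\s)\ge G-\frac{3p^4}{n^2(n-p+1)} .
\]
If $n\ge9p^2$, then $\inf_{\s}\Delta(\bm\psi,\s)=G$.
\end{enumerate}
\end{theo}

So $\bm\psi$ maximizes the guaranteed improvement exactly if $n\ge9p^2$, and up to a
factor $1-O(p/n)$ if $p/n\to0$. Sheena \cite{Sheena} asks how $\hh$ could be used for
inference on $\lam$. For this criterion and $n\ge9p^2$, nothing is gained by using it.

\section{Remark}\label{sec:rem}
\begin{enumerate}
\item The components of $\bm\phi$ need not be decreasing. By the rearrangement
inequality, sorting them cannot increase the loss, so Theorem \ref{th:stein} also
holds for the sorted estimator. If the mean is unknown, the results hold for the
centered product-sum matrix, with $n$ read as its degrees of freedom.
\item The dominance results concern normal samples, the loss \eqref{risk} and
constant weights. They do not cover Stein's nonlinear estimator, whose weights depend
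on $\el$, or the geometric estimator of \cite{Sheena}. We make no claim that
$\bm\phi$ or $\bm\psi$ is admissible or minimax for \eqref{risk}.
\end{enumerate}

\section{Appendix}
The distribution of $\el$ depends on $\s$ only through $\lam$. Except in the proof of
the first part of Theorem \ref{th:maximin}, we take $\s=\bm\Lambda=\diag(\lam)$.
Standard properties of the Wishart distribution are found in Muirhead \cite{Mu}.

\subsection{Proof of Theorem \ref{th:bias}}
We raise all population eigenvalues at the same speed and compare the growth of the
two sides of \eqref{biasineq}. The drift that appears is that of the Wishart process
of Bru \cite{Bru}. Comparison arguments for such eigenvalue dynamics have been used
before, for example by \'Sniady \cite{Sn}. Here we apply one to partial sums of
expectations, with an explicit subsolution.

Fix $n$ and allow $\lambda_p=0$. Define
\[
\mu_i=E[l_i],\qquad
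f_{ij}=\frac{\lambda_i\lambda_j}{\lambda_i-\alpha_{ij}\lambda_j},\qquad
D_k=\sum_{i\le k}(\mu_i-n\lambda_i)-\sum_{i\le k<j}f_{ij},
\]
with $f_{ij}=0$ if $\lambda_j=0$. These functions are continuous on
$\{\lambda_1\ge\dots\ge\lambda_p\ge0\}$, and $D_0=D_p=0$. We must show that
$D_k\ge0$. When $\lambda_p>0$, put $z_{ij}=\lambda_j/\lambda_i\le1$ for $i<j$, and
\begin{equation}\label{bdef}
b_i=n+\sum_{h>i}\frac{z_{ih}}{1-\alpha_{ih}z_{ih}}-\sum_{h<i}\frac1{1-\alpha_{hi}z_{hi}},
\qquad\text{so that}\quad D_i-D_{i-1}=\mu_i-\lambda_ib_i .
\end{equation}
A dot denotes the derivative with respect to $\lam$ in the direction $(1,\dots,1)$.

In the next two lemmas we assume $2\le p<n-\sqrt n$ and $\lambda_p>0$, and we put
$\eta=1/\{2(n-p-1)\}$. The assumption forces $n\ge5$ and $n-p\ge3$, hence
\begin{equation}\label{eta}
\eta\,(\sqrt n+1/2)\le\frac{n-p+1/2}{2(n-p-1)}\le\frac78 .
\end{equation}

\begin{lemm}\label{le:drift}
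For $1\le k<p$,
\[
\sum_{i\le k}\dot\mu_i\ge kn+\sum_{i\le k<j}
\Bigl\{1+2(1-\eta)\frac{\mu_j}{\mu_i-\mu_j}\Bigr\}.
\]
\end{lemm}
\textit{Proof.}
Write $\bm S=\bm X\bm X^t$, where the $p\times n$ matrix $\bm X$ has independent
entries, distributed as $N(0,\lambda_i)$ in the $i$th row. Its density $\pi$
satisfies $\dot\pi=\frac12\nabla^2\pi$, where $\nabla^2$ is the Laplacian in $\bm X$.
Let
\begin{equation}\label{kyfan}
\Phi(\bm X)=\sum_{i\le k}l_i=\max_{\bm P}\ \tr(\bm X\bm P\bm X^t),
\end{equation}
where $\bm P$ runs over the orthogonal projections of rank $k$ in $R^n$. The function
$\Phi$ is convex, has quadratic growth, and is smooth where the $l_i$ are distinct.

To compute its Laplacian there, we may assume by invariance that
$\bm X=(\diag(\sqrt{l_1},\dots,\sqrt{l_p}),\bm0)$. Add $\epsilon$ to one entry and
apply second-order perturbation theory. Each of the $n$ entries in row $i$ contributes
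$1$ to the coefficient of $\epsilon^2$ in $l_i$. For $j\ne i$, $j\le p$, the entries
$(i,j)$ and $(j,i)$ contribute in addition $l_j/(l_i-l_j)$ and $l_i/(l_i-l_j)$.
Summing over $i\le k$ gives
\[
\frac12\nabla^2\Phi=kn+\sum_{i\le k<j}\Bigl(1+\frac{2l_j}{l_i-l_j}\Bigr).
\]
The integral $\int\Phi\,\nabla^2\pi$ is the limit of the expected sum of symmetric
second difference quotients of $\Phi$. These are nonnegative by convexity, so Fatou's
lemma yields $\sum_{i\le k}\dot\mu_i\ge\frac12E[\nabla^2\Phi]$. By the
Cauchy--Schwarz inequality,
\[
E\Bigl[\frac{l_j}{l_i-l_j}\Bigr]\ge\frac{(E\sqrt{l_j})^2}{\mu_i-\mu_j}.
\]

It remains to show that $\Var(\sqrt{l_j})\le\eta\mu_j$. The Brascamp--Lieb inequality
\cite{BL} states that for a density $e^{-V}$ on an open convex set, with positive
definite Hessian $V''$, every locally Lipschitz $F$ of finite variance satisfies
$\Var F\le E\langle (V'')^{-1}\nabla F,\nabla F\rangle$. For the Wishart density,
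$V''(\bm A,\bm A)=\frac12(n-p-1)\tr(\bm S^{-1}\bm A\bm S^{-1}\bm A)$, so
\[
\Var F\le\frac2{n-p-1}\,E\,\tr(\bm S\,\nabla F\,\bm S\,\nabla F).
\]
For $F=\sqrt{l_j}$ we have $\nabla F=\bm h_j\bm h_j^t/(2\sqrt{l_j})$ almost
everywhere, and the trace equals $l_j/4$. \hfill$\square$

\begin{lemm}\label{le:sub}
All $b_i$ are positive, and $(1-\eta)b_j\ge\alpha_{ij}b_i$ for $i<j$.
\end{lemm}
\textit{Proof.}
Put $r=j-i$, $a_j=\sqrt n-\sqrt{j-1}$ and $u=2\sqrt r+r/\sqrt n$. Then
$\delta_{ij}=u/a_j$, and
\[
\frac1{1-\alpha_{ij}}=1+\frac1{\delta_{ij}}\le1+\frac{a_j}{2\sqrt r},
\qquad \sum_{m=1}^r\frac1{2\sqrt m}\le\sqrt r-\frac12 .
\]
Clearly $b_1\ge n$. For $j\ge2$ these inequalities give
\begin{equation}\label{blower}
b_j\ge n-(j-1)-a_j\bigl(\sqrt{j-1}-1/2\bigr)=a_j(\sqrt n+1/2)>0 .
\end{equation}

Neither $z_{ij}$ nor $\alpha_{ij}$ increases when the interval $[i,j]$ is enlarged.
Hence the indices $h<i$ and $h>j$ in \eqref{bdef} make a nonpositive contribution to
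$b_i-b_j$. For the remaining indices we use $a_{i+m}\le\sqrt n-\sqrt m$ and
$a_j\le\sqrt n-\sqrt r$:
\begin{align*}
b_i-b_j&\le2r+\sum_{m=1}^r\frac{a_{i+m}+a_j}{2\sqrt m}\\
&\le2r+\Bigl\{\sqrt n\Bigl(\sqrt r-\frac12\Bigr)-\frac r2\Bigr\}
+\Bigl\{\sqrt r(\sqrt n-\sqrt r)-\frac{a_j}2\Bigr\}\\
&\le\sqrt n\,u-\frac{r+\sqrt r}2-a_j .
\end{align*}
On the other hand, \eqref{eta} gives
\[
a_j(\sqrt n+1/2)\{\delta_{ij}-\eta(1+\delta_{ij})\}
\ge(\sqrt n+1/2)u-\frac78(a_j+u)\ge\sqrt n\,u-\frac38u-a_j>0 .
\]
Since $u\le2\sqrt r+r/2$, we have $3u/8\le(r+\sqrt r)/2$. Together with
\eqref{blower}, this shows that $b_j\{\delta_{ij}-\eta(1+\delta_{ij})\}\ge b_i-b_j$.
Equivalently, $(1-\eta)(1+\delta_{ij})b_j\ge b_i$. \hfill$\square$

\medskip
We now prove $D_k\ge0$ by induction on $p$. The case $p=1$ is trivial.

\textit{The case $p\ge n-\sqrt n$.} Here $f_{ip}=\lambda_p$. For $k<p$, take in
\eqref{kyfan} the projection that is optimal for the first $p-1$ rows of $\bm X$. It
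is independent of the last row, which therefore contributes $k\lambda_p$ in
expectation. Hence
$D_k(\lambda_1,\dots,\lambda_p)\ge D_k(\lambda_1,\dots,\lambda_{p-1})\ge0$.

\textit{The case $p<n-\sqrt n$.} Consider the path
$\lambda_i(t)=\lambda_i-\lambda_p+t$, $0\le t\le\lambda_p$. At $t=0$ the last row of
$\bm X$ vanishes, so all $D_k(0)\ge0$ by the induction hypothesis. Suppose that some
$D_k(t)$ is negative. For small $\epsilon>0$, the minimum of $D_k(t)+\epsilon t$ over
$k$ and $t$ is then negative, and it is attained with $t>0$ and $1\le k<p$. At this
point,
\begin{equation}\label{touch}
\dot D_k\le-\epsilon,\qquad D_h\ge D_k\quad(0\le h\le p).
\end{equation}
All quantities below are evaluated there. Put
\[
x_i=\lambda_i\max_{i\le h\le k}b_h\quad(i\le k),\qquad
y_j=\lambda_j\min_{k<h\le j}b_h\quad(j>k).
\]
By \eqref{bdef} and \eqref{touch},
\begin{equation}\label{major}
\sum_{h=i}^k(x_h-\mu_h)\ge0\quad(i\le k),\qquad
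\sum_{h=k+1}^j(\mu_h-y_h)\ge0\quad(j>k).
\end{equation}
In particular,
$x_1\ge\dots\ge x_k\ge\mu_k>\mu_{k+1}\ge y_{k+1}\ge\dots\ge y_p>0$.

For fixed $j>k$, convexity gives
\[
\sum_{i\le k}\Bigl(\frac{\mu_j}{\mu_i-\mu_j}-\frac{\mu_j}{x_i-\mu_j}\Bigr)
\ge\sum_{i\le k}\frac{\mu_j}{(x_i-\mu_j)^2}\,(x_i-\mu_i)\ge0 .
\]
The last step is summation by parts with \eqref{major}, since the coefficients are
positive and nondecreasing in $i$. Similarly, for fixed $i\le k$,
\[
\sum_{j>k}\Bigl(\frac{\mu_j}{x_i-\mu_j}-\frac{y_j}{x_i-y_j}\Bigr)
\ge\sum_{j>k}\frac{x_i}{(x_i-y_j)^2}\,(\mu_j-y_j)\ge0,
\]
since these coefficients are positive and nonincreasing in $j$.

For some $i\le h\le k<h'\le j$ we have $y_j/x_i=z_{ij}b_{h'}/b_h$. Since
$\alpha_{hh'}\ge\alpha_{ij}$, Lemma \ref{le:sub} gives
$(1-\eta)y_j/x_i\ge\alpha_{ij}z_{ij}$. Inserting these bounds in Lemma
\ref{le:drift}, we obtain
\[
\sum_{i\le k}\dot\mu_i-kn\ge\sum_{i\le k<j}
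\frac{1+\alpha_{ij}z_{ij}}{1-\alpha_{ij}z_{ij}}
\ge\sum_{i\le k<j}\frac{1-\alpha_{ij}z_{ij}^2}{(1-\alpha_{ij}z_{ij})^2}
=\sum_{i\le k<j}\dot f_{ij}.
\]
Thus $\dot D_k\ge0$, which contradicts \eqref{touch}. \hfill$\square$

\subsection{Proof of Corollary \ref{co:weight}}
The sequence $v_i/\lambda_i$ is nondecreasing, and $\sum_i(\mu_i-n\lambda_i)=0$.
Summation by parts and Theorem \ref{th:bias} give
\[
\sum_iv_i(e_i-n)\le\sum_{i<j}\Bigl(\frac{v_i}{\lambda_i}-\frac{v_j}{\lambda_j}\Bigr)f_{ij}
=\sum_{i<j}\Bigl\{-v_j+\frac{z_{ij}(v_i-\alpha_{ij}v_j)}{1-\alpha_{ij}z_{ij}}\Bigr\}.
\]
We have $\sum_{i<j}v_j=\sum_j(n-n_j)v_j$. The last fraction is at most
$(v_i-\alpha_{ij}v_j)_+/(1-\alpha_{ij})$, which is the term in \eqref{weight}.
\hfill$\square$

\subsection{Proof of Proposition \ref{pr:disp}}
For a positive definite matrix $\bm W$, let $\theta_i(\bm W)$ be the ratio of its
leading principal minors of orders $i$ and $i-1$. Write
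$\bm S=\bm\Lambda^{1/2}\bm W\bm\Lambda^{1/2}$ with $\bm W\sim W_p(n,\bm I_p)$. By
Bartlett's decomposition, $t_i=\theta_i(\bm W)\sim\chi^2_{n_i}$.

Fix $\bm W$. Each $l_i/\lambda_i$ lies between the extreme eigenvalues of $\bm W$.
Hence the $k$th elementary symmetric function of $\el$ is asymptotic to
$\prod_{i\le k}l_i$. It is also the sum of the principal minors of $\bm S$ of order
$k$, which is asymptotic to $\prod_{i\le k}\lambda_it_i$. Therefore
\begin{equation}\label{graded}
l_i/\lambda_i\to\theta_i(\bm W)\qquad\text{for every positive definite }\bm W .
\end{equation}
Since $l_i/\lambda_i\le\tr\bm W$, dominated convergence completes the proof.
\hfill$\square$

\subsection{Proof of Theorem \ref{th:stein}}
Put
\[
\rho_i=p+1-2i,\quad d_i=n+\rho_i,\quad w_i=\frac1n-\frac1{d_i},\quad
q=\lfloor p/2\rfloor,\quad \gamma=\frac{p-1}n<1 .
\]
By \eqref{gain}, $\Delta=\Delta(\bm\phi,\s)=\sum_i\{w_ie_i-\log(d_i/n)\}$. We pair
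each $i\le q$ with $i^*=p+1-i$. If $p$ is odd, the middle index contributes zero. For
$i\le q$ write $x=x_i=\rho_i/n\in(0,\gamma]$. Then
\[
w_i=\frac{x}{n(1+x)},\quad w_{i^*}=-\frac{x}{n(1-x)},\quad
\frac{n_i}n=1-\frac{\gamma-x}2,\quad \frac{n_{i^*}}n=1-\frac{\gamma+x}2 .
\]
If $e_i$ and $e_{i^*}$ are replaced by $n_i$ and $n_{i^*}$, the pair contributes
\begin{equation}\label{slack}
A_i=-\log(1-x^2)-\frac{(1-\gamma)x^2}{1-x^2}
\ \ge\ \Bigl(\sqrt2-\frac12\Bigr)x^3+\frac{(\gamma-x)x^2}{1-x^2}.
\end{equation}
Here we used $-\log(1-x^2)\ge x^2+x^4/2$ and $1/(1+x)+x/2\ge\sqrt2-1/2$. The next two
lemmas bound the cost of this replacement in the upper and lower halves of the
spectrum.

\begin{lemm}\label{le:top}
If $p\ge4$, then $\sum_{i\le q}w_i(e_i-n_i)\ge-\sum_{i\le q}T_i$, where
\[
T_1\le\frac38\Bigl(1+\frac3{4n}\Bigr)\frac{\rho_1^3}{n^3},\qquad
T_{i+1}\le\frac{3\rho_i^2(\rho_i-2)}{8n^2n_i}\quad(1\le i<q).
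\]
\end{lemm}
\textit{Proof.}
Let $t_i\sim\chi^2_{n_i}$ be as above and put $u_i=t_i/n_i$. A principal minor of
$\bm S$ of order $k$ is at most $l_1\cdots l_k$, so
\begin{equation}\label{logmaj}
\sum_{i\le k}\log\frac{l_i}{\lambda_it_i}\ge0\qquad(1\le k\le p).
\end{equation}
We linearize $l_i/\lambda_i$ in its logarithm at a point close to $t_i$, chosen so
that the slopes decrease in $i$. With $\nu=n-p+1$, the function
\[
\omega(y)=\frac1{2n}\Bigl(y+\frac{\nu y}{n+y}\Bigr),\qquad y\ge0,
\]
is increasing and strictly concave, and $\omega(\rho_i)=w_in_i$. Put
\[
h_1=\frac{\omega'(\rho_1)}{\omega(\rho_1)},\qquad
h_i=\frac{\omega(\rho_i+1)-\omega(\rho_i)}{\omega(\rho_i)}\quad(2\le i\le q).
\]
We have $\rho_ih_i=(1+c\xi_i)/(1+c)$, where $c=\nu/d_i\le1$, $\xi_1=n/d_1$, and
$\xi_i=n/(d_i+1)$ for $i\ge2$. Hence
\begin{equation}\label{hbound}
\sqrt{\xi_i}\le(1+\xi_i)/2\le\rho_ih_i<1 .
\end{equation}

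Let $\tilde u_1=\max(u_1,1-h_1)$. For $i\ge2$, let $\tilde u_i$ be the point of
$[1-h_i,1+h_i]$ nearest to $u_i$. All $\tilde u_i$ are positive, and by concavity
\[
\omega(\rho_i)\tilde u_i\ge\omega(\rho_i-1)=\omega(\rho_{i+1}+1)
\ge\omega(\rho_{i+1})\tilde u_{i+1}.
\]
From $y\ge1+\log y$ we get
\[
w_i\frac{l_i}{\lambda_i}\ge\omega(\rho_i)\tilde u_i
\Bigl(1+\log\frac{u_i}{\tilde u_i}+\log\frac{l_i}{\lambda_it_i}\Bigr).
\]
When we sum over $i\le q$, the last logarithms contribute a nonnegative amount, by
\eqref{logmaj} and summation by parts. Moreover
$\tilde u\{1+\log(u/\tilde u)\}=u-\tilde u\,g(u/\tilde u)$. Taking expectations gives
the asserted inequality with
\[
T_i=w_in_i\,E[\tilde u_i\,g(u_i/\tilde u_i)].
\]

To estimate $T_i$, drop the index and put $\zeta(y)=\sqrt{2g(y)}$. If
$u\ne\tilde u$, then
\[
\tilde u\,g(u/\tilde u)=\int_{\tilde u}^u\Bigl(1-\frac h{|y-1|}\Bigr)\,dg(y),
\qquad dg=\zeta\,d\zeta,
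\]
and $\zeta$ increases along the path of integration. For $y<1$ we have
$1-y\le\zeta$, so the integrand is at most $(\zeta-h)_+\,d\zeta$. For $y>1$ we have
$y-1\le\zeta+\zeta^2/2$, because $g(1+\zeta+\zeta^2/2)\ge\zeta^2/2$. In that case the
integrand is at most $((1+h/2)\zeta-h)_+\,d\zeta$. Integrating and using
$(a-h)_+\le a^2/(4h)$, we obtain
\[
\tilde u\,g(u/\tilde u)\le\frac{g(u)^2}{8h^2}\quad(u<\tilde u),\qquad
\tilde u\,g(u/\tilde u)\le\Bigl(1+\frac h2\Bigr)^3\frac{g(u)^2}{8h^2}\quad(u>\tilde u).
\]

For $u\sim\chi^2_m/m$, the standard bounds for the derivatives of $\log\Gamma$ give
\begin{align*}
E\,g(u)&=\log\frac m2-(\log\Gamma)'\Bigl(\frac m2\Bigr)\le\frac1m+\frac1{3m^2},\\
\Var g(u)&=(\log\Gamma)''\Bigl(\frac m2\Bigr)-\frac2m\le\frac2{m^2}+\frac4{3m^3}.
\end{align*}
Thus $E[g(u)^2]\le3m^{-2}(1+3/(4m))$. Since $u_1\le\tilde u_1$, the bound for $T_1$
follows from \eqref{hbound}. For $i\ge2$ we obtain in the same way
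\[
T_i\le\frac{3(\rho_i+1/2)^3}{8n^2n_i}\Bigl(1+\frac1{d_i}\Bigr)\Bigl(1+\frac3{4n_i}\Bigr).
\]
Finally let $i<q$ and $\rho=\rho_i\ge3$. Then $\rho_{i+1}=\rho-2$,
$d_{i+1}\ge2\rho-1$ and $n_{i+1}=n_i-1\ge\rho$. Therefore
\[
T_{i+1}\le\frac3{8n^2n_i}\cdot\frac{(\rho-3/2)(\rho+1)}{\rho(\rho-1/2)}
\cdot\Bigl(\rho-\frac32\Bigr)^2\Bigl(\rho+\frac34\Bigr).
\]
The middle factor is less than one. The last product equals
$\rho^3-\frac94\rho^2+\frac{27}{16}$, which is at most $\rho^2(\rho-2)$.
\hfill$\square$

\medskip
For the lower half, put $\beta=\sqrt{3/8}$ and, for $0<x\le\gamma\le2/3$,
\[
\kappa(\gamma)=\frac{\sqrt{1-\gamma/2}+\sqrt{(1-\gamma)/2}}2,\qquad
U(x,\gamma)=\frac{(1-x)^2}{3\{\kappa(\gamma)-\beta x(1-x)\}^2}.
\]
The function $\kappa$ is concave and decreasing, with $\kappa(0)>0.85$ and
$\kappa(2/3)=\beta$. It satisfies $\kappa+1/(8\kappa)=\sqrt{1-\gamma/2}$.

\begin{lemm}\label{le:bottom}
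We have $\sum_{i\le q}w_{i^*}(e_{i^*}-n_{i^*})\ge-\sum_{i\le q}B_i$, where, with
$x=x_i$,
\begin{equation}\label{Bcrude}
B_i\le\frac{(\gamma-x)x}{2(1-x)} .
\end{equation}
If $p\ge4$ and $n>3p/2$, we also have
\begin{equation}\label{Bfine}
B_i\le\frac{(\gamma-x)x^2}{2(1-x)}+x^3U(x,\gamma).
\end{equation}
\end{lemm}
\textit{Proof.}
Let $\bm S'$ be the Schur complement in $\bm S$ of its leading block of order $p-q$.
Then $\bm S'\sim W_q(n',\diag(\lambda_{p-q+1},\dots,\lambda_p))$ with $n'=n-p+q$.
Since $(\bm S')^{-1}$ is a principal submatrix of $\bm S^{-1}$, the $j$th eigenvalue
of $\bm S'$ is at least $l_{p-q+j}$.

Apply Corollary \ref{co:weight} to $\bm S'$ with the increasing weights
$v_j=1/d'_j-1/n$, where $d'_j=d_{p-q+j}$. Let $\delta'$ denote \eqref{delta} with
$n'$ in place of $n$. Let $a=q+1-i$ be the position of $i^*$ in the block. Then
$d'_a=n(1-x)$, $v_a=x/d'_a$ and $v_{a+r}-v_a=2r/(d'_ad'_{a+r})$. We obtain the first
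assertion with
\[
B_i=\frac1{n(1-x)}\sum_{r=1}^{i-1}
\Bigl(x-\frac{2r}{d'_{a+r}\,\delta'_{a,a+r}}\Bigr)_+ .
\]
Since $i-1=n(\gamma-x)/2$, \eqref{Bcrude} follows.

Now let $p\ge4$ and $n>3p/2$. Then $\gamma<2/3$, $n-p\ge3$ and
$n'<2(n-p)<(n-p)^2$. Hence $q<n'-\sqrt{n'}$, and all $\delta'$ are finite. Put
$N=d'_1$, which is $n-1$ for even $p$ and $n-2$ for odd $p$. In both cases
$n'=N-(q-1)\ge N(1-\gamma/2)$. With $y=2(j-1)/N$ we have $d'_j=N(1-y)$ and
$\sqrt{y/2}\le\kappa y+1/(8\kappa)$. Therefore
\[
\sqrt{n'}-\sqrt{j-1}\ge\sqrt N\bigl(\sqrt{1-\gamma/2}-\sqrt{y/2}\bigr)
\ge\kappa d'_j/\sqrt N .
\]
Also $\frac12\sqrt{r/n'}\le\beta\sqrt{r/N}$. For the increasing concave function
$\Psi(t)=\kappa t/(1+\beta t)$ and $j=a+r$, it follows that
\[
\frac{2r}{d'_j\,\delta'_{aj}}
=\frac{\sqrt{n'}-\sqrt{j-1}}{d'_j}\cdot\frac{\sqrt r}{1+\frac12\sqrt{r/n'}}
\ge\Psi\bigl(\sqrt{r/N}\bigr)\ge\Psi\bigl(\sqrt{r/n}\bigr).
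\]
Let $z=x(1-x)$ and $t_0=z/(\kappa-\beta z)$, so that $\Psi(t_0)=z$. Since $x=x^2+z$,
concavity gives $(x-\Psi(t))_+\le x^2+z(1-t/t_0)_+$. Comparison with an integral shows
that
\begin{equation}\label{third}
\sum_{r\ge1}\bigl(1-\sqrt{r/L}\bigr)_+\le L/3\qquad(L>0).
\end{equation}
Hence $n(1-x)B_i\le(i-1)x^2+znt_0^2/3$, which is \eqref{Bfine}. \hfill$\square$

\medskip
We now add up the bounds.

\textit{Case 1: $p=2,3$.} Here $q=1$ and $x_1=\gamma$, so $B_1=0$. Also $e_1\ge n$,
because $l_1$ is at least the first diagonal entry of $\bm S$. By \eqref{slack},
\[
\Delta\ge(\sqrt2-1/2)(p-1)^3/n^3\ge p^4/(500n^3).
\]

For $p\ge4$ the two lemmas give, with $T_{q+1}=0$,
\begin{equation}\label{total}
\Delta\ge-T_1+\sum_{i\le q}(A_i-T_{i+1}-B_i).
\end{equation}
Since $n/n_i\le1+(\gamma-x)/(1+x)$, Lemma \ref{le:top} implies
\begin{equation}\label{Tfinal}
T_{i+1}\le\frac{3\rho_i^2(\rho_i-2)_+}{8n^3}+\frac{3(\gamma-x)x^3}{8(1+x)}\qquad(i\le q).
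\end{equation}
Put $c_0=\sqrt2-7/8=0.5392\ldots$. For either parity of $p$,
\begin{equation}\label{sums}
\sum_{i\le q}\rho_i\le\frac{p^2}4,\qquad
\sum_{i\le q}\rho_i^2=\frac{p(p^2-1)}6,\qquad
\sum_{i\le q}\rho_i^3\ge\frac{p^2(p^2-2)}8 .
\end{equation}

\textit{Case 2: $p\ge4$ and $n>3p/2$.} By \eqref{slack}, \eqref{Bfine} and
\eqref{Tfinal},
\[
A_i-T_{i+1}-B_i\ge x^3\{c_0+Q(x,\gamma)-U(x,\gamma)\},\qquad
Q(x,\gamma)=\frac{(\gamma-x)(1-3x/4)}{2x(1+x)} .
\]
We claim that $U-Q\le0.49$. For fixed $x$, the function $U-Q$ is convex in
$\gamma\in[x,2/3]$, so it suffices to check the two endpoints.

At $\gamma=x$ we have $Q=0$. By the concavity of $\kappa$,
\[
\kappa(x)-\beta x(1-x)\ge0.85-0.36x-0.62x(1-x)\ge0.84(1-x),
\]
where the last step is the inequality $0.01-0.14x+0.62x^2\ge0$. Thus $U<0.48$.

At $\gamma=2/3$ we have
\[
U=\frac89\Bigl(\frac{1-x}{1-x+x^2}\Bigr)^2,\qquad Q=\frac{(2-3x)(4-3x)}{24x(1+x)}.
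\]
Both functions decrease on $(0,2/3]$, and they satisfy the following bounds.
\begin{center}
\begin{tabular}{c|cccccc}
$x$&$0$&$1/4$&$1/3$&$2/5$&$1/2$&$2/3$\\ \hline
$U\le$&0.889&0.758&0.654&0.555&0.396&\\
$Q\ge$&&0.541&0.281&0.166&0.069&0
\end{tabular}
\end{center}
On each of the five intervals, $U$ at the left end minus $Q$ at the right end is less
than $0.49$. This proves the claim.

Each term with $i\ge2$ in \eqref{total} is therefore at least $0.049x_i^3$. For $i=1$
we have $x_1=\gamma$, $B_1=0$ and $T_1\le0.45x_1^3$, so
\[
A_1-T_2-B_1-T_1\ge(c_0-0.45)x_1^3\ge0.049x_1^3.
\]
By \eqref{sums}, $n^3\Delta\ge0.049\,p^2(p^2-2)/8\ge p^4/500$.

\textit{Case 3: $p\ge4$ and $n\le3p/2$.} Now we use \eqref{Bcrude}. The terms
containing $\gamma-x$ in \eqref{slack}, \eqref{Bcrude} and \eqref{Tfinal} add up to
\[
-(\gamma-x)x\,\frac{1+3x^2/4}{2(1+x)}\ge-\frac{(\gamma-x)x}2 .
\]
Removing the positive part in \eqref{Tfinal} changes the total by at most
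$3/(8n^3)$. Also $n^3T_1\le\frac38p(p-1)^2$. Hence
\[
n^3\Delta\ge c_0\sum_{i\le q}\rho_i^3+\frac34\sum_{i\le q}\rho_i^2-\frac38
-\frac38p(p-1)^2-\frac n2\sum_{i\le q}\rho_i(p-1-\rho_i).
\]
By \eqref{sums}, the last sum is at most $p(p-1)(p-2)/12$. Using $n\le3p/2$ and then
$p\ge4$, we find
\begin{align*}
16n^3\Delta&\ge(2c_0-1)p^4-p^3+(10-4c_0)p^2-8p-6\\
&\ge0.0784p^4-p^3+5.46p^2\ \ge\ \Bigl(0.0784-\frac1{21.84}\Bigr)p^4\ >\ \frac{16p^4}{500}.
\end{align*}
This completes the proof. \hfill$\square$

\subsection{Proof of Corollary \ref{co:sharp}}
Corollary \ref{co:weight} with $v_i=1$ gives $\sum_ie_i\le np$. We also have
$\prod_il_i=\prod_i\lambda_it_i$ and $\log n_i-E\log t_i\le2/n_i$. Therefore
\[
R(\bar\el,\s)\le\sum_i\Bigl(\log\frac n{n_i}+\frac2{n_i}\Bigr)
\le-n\int_0^{p/n}\log(1-y)\,dy+\frac{2p}{n-p+1}\le\frac{3p^2}n .
\]
The first assertion now follows from Theorem \ref{th:stein}.

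For $0<\tau\le1$, dominance follows from Theorem \ref{th:stein} and the convexity of
$g$. For fixed $\tau>1$, the weights $c_i=1/n-\tau w_i$ are positive for large $n$,
and $c_in_i=1-(i-1+\tau\rho_i)/n+O(n^{-2})$. The limit in Proposition \ref{pr:disp}
is then
\[
\frac1{2n^2}\sum_{i=1}^p\bigl\{(i-1)^2-(i-1+\tau\rho_i)^2\bigr\}+O(n^{-3})
=\tau(1-\tau)\frac{p(p^2-1)}{6n^2}+O(n^{-3}),
\]
which is negative for large $n$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:maximin}}
\textit{Part 1.} Consider the auxiliary problem of estimating
$(\theta_1(\s_0),\dots,\theta_p(\s_0))$ from $\bm S_0\sim W_p(n,\s_0)$ with the loss
$\sum_ig(\hat\theta_i/\theta_i)$. It is invariant under the group of lower triangular
matrices with positive diagonal. The equivariant estimators are
$c_i\theta_i(\bm S_0)$, and the best one has $c_i=1/n_i$. The group is solvable, so
the best equivariant estimator is minimax by the Hunt--Stein theorem (Kiefer
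\cite{Ki}; see also James and Stein \cite{JS}). The minimax risk is thus
\[
\sum_iE\,g(t_i/n_i)=R_\infty-G,\qquad\text{where } R_\infty=\sum_iE\,g(t_i/n).
\]

Suppose that $\Delta(\hat\lam,\s)\ge G'$ for all $\s$. For $K=1,2,\dots$, put
\[
\bm D_K=\diag(K^{-1/2},\dots,K^{-p/2}),\quad \s_K=\bm D_K\s_0\bm D_K,\quad
\hat\theta_i^K=K^i\hat\lambda_i(\bm D_K\bm S_0\bm D_K).
\]
By \eqref{graded}, $K^i\lambda_i(\s_K)\to\theta_i(\s_0)$. By Proposition
\ref{pr:disp}, $R(\bar\el,\s_K)\to R_\infty$. The risks $R(\hat\lam,\s_K)$ are
bounded, and hence so are the expectations $E[\hat\theta_i^K]$. Since
$g(cu)-g(u)=(c-1)u-\log c$, we conclude that
\[
\limsup_{K\to\infty}E\sum_ig\bigl(\hat\theta_i^K/\theta_i(\s_0)\bigr)\le R_\infty-G'
\qquad\text{for every }\s_0 .
\]

By the theorem of Koml\'os \cite{Ko}, a sequence bounded in $L^1$ has a subsequence
whose Ces\`aro means converge almost surely to a finite limit. Apply it to
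$\hat{\bm\theta}^K$ at $\s_0=\bm I_p$. The Wishart distributions are mutually
absolutely continuous, so the convergence holds for every $\s_0$. By convexity and
Fatou's lemma, with $g(0)=\infty$, the limit is an estimator whose risk is at most
$R_\infty-G'$ everywhere. Hence $G'\le G$.

\textit{Part 2.} Put $v_i=1/n_i-1/n=(i-1)/(nn_i)$. By \eqref{gain} and Corollary
\ref{co:weight},
\begin{equation}\label{psigain}
\Delta(\bm\psi,\s)\ge G-\sum_{i<j}\Bigl(v_i-\frac{j-i}{n_in_j\delta_{ij}}\Bigr)_+ .
\end{equation}
Bounding each term by $v_i$ and expanding in powers of $1/n$, we get
\[
\Delta(\bm\psi,\s)\ge\sum_{m\ge1}\frac1{n^{m+1}}\sum_{h=0}^{p-1}
\Bigl\{\frac{h^{m+1}}{m+1}-h^m(p-1-h)\Bigr\}.
\]
This is positive, because
\[
\sum_{h=0}^{p-1}h^m(p-1-h)=\sum_{k=1}^{p-1}\sum_{h<k}h^m<\sum_{k=1}^{p-1}\frac{k^{m+1}}{m+1}.
\]

Now let $p<n-\sqrt n$, and put $C=(1+\sqrt{p/n})(2+\sqrt{p/n})\le6$. With $r=j-i$,
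\[
n_j\delta_{ij}=(\sqrt n+\sqrt{j-1})(2\sqrt r+r/\sqrt n)\le C\sqrt{nr}.
\]
The $(i,j)$ term in \eqref{psigain} vanishes for $i=1$. For $i\ge2$ it is at most
\[
v_i\Bigl(1-\frac{\sqrt{nr}}{C(i-1)}\Bigr)_+ .
\]
By \eqref{third}, the sum of all terms is at most
\[
\sum_i\frac{v_iC^2(i-1)^2}{3n}\le\frac{3p^4}{n^2(n-p+1)}.
\]
If $n\ge9p^2$, then $p<n-\sqrt n$, $C<3$ and $C(i-1)<\sqrt n$, so every term
vanishes. Together with Part 1, this gives $\inf_{\s}\Delta(\bm\psi,\s)=G$.
\hfill$\square$

\end{document}
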